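\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[mathscr]{eucal}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
\newcommand{\as}{\stackrel{{\mathrm{a.s.}}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
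\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the limit theorems for deviation means of
independent and identically distributed random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}:
60F05, 60F15, 26E60, 62F12.}
\footnotetext{\textit{Key words and phrases\/}: deviation mean, monotone
estimating equation, pathwise inequality, central limit theorem, law of the
iterated logarithm.}}

\begin{abstract}
We give a short common proof of the central limit theorem and the law of the
iterated logarithm for deviation means due to Barczy and P\'ales (2021), under
their original assumptions. By evaluating the function that defines a deviation
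mean at three points depending on the sample, we show that the centred deviation
mean equals an ordinary arithmetic mean up to a small relative error. Each of the
two theorems then follows in a few lines from its classical counterpart. For
completeness, we also prove their strong law of large numbers and their large
deviation theorem.
\end{abstract}

\section{Introduction}

Many classical means can be described as a point of balance, that is, as the value
$t$ from which the signed deviations of the data add up to zero. Measuring the
deviation of $x$ from $t$ by $x-t$ gives the arithmetic mean, and measuring it by
$\ln(x)-\ln(t)$ gives the geometric mean. Dar\'oczy \cite{Dar71,Dar72} turned this
description into the general notion of a deviation mean. In statistical terms,
deviation means are M-estimators in the sense of Huber \cite{Hub} with a monotone
estimating function.

The limit theory of these means was built up in steps. De Carvalho \cite{Car}
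proved asymptotic normality for quasi-arithmetic means of independent and
identically distributed (i.i.d.) random variables, and Barczy and Burai
\cite{BarBur} did so for Bajraktarevi\'c means. Both classes are given by explicit
formulae. For general deviation means, where no such formula is available, Barczy
and P\'ales \cite{BarPal} obtained a strong law of large numbers, a central limit
theorem, a law of the iterated logarithm and a large deviation theorem. The second
and the third of these carry the technical work, and it is their proof that we
simplify. Their assumptions are weak enough to fall outside the usual theorems on
convex M-estimators (see Remark \ref{Rem_comparison} and Example \ref{Ex_rough}),
and we know of no earlier proof in this generality other than that of
\cite{BarPal}.

We write $\NN$, $\RR$ and $\RR_+$ for the positive integers, the reals and the
nonnegative reals. An interval is nondegenerate if it has more than one point. The
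symbols $\as$, $\stoch$ and $\distr$ stand for almost sure convergence, convergence
in probability and convergence in distribution, always as $n\to\infty$, and
$\cN(0,\sigma^2)$ is the centred normal law with variance $\sigma^2$.

\begin{Def}[Deviation]
A deviation on a nondegenerate interval $I\subset\RR$ is a map $D:I^2\to\RR$ such
that, for every $x\in I$, the function $D(x,\cdot)$ is continuous, strictly
decreasing and zero at $x$.
\end{Def}

\begin{Def}[Deviation mean]
For a deviation $D$ on $I$ and $x_1,\ldots,x_n\in I$, the deviation mean
$\mathscr{M}_n^D(x_1,\ldots,x_n)$ is the zero of the function
$I\ni t\mapsto\sum_{i=1}^nD(x_i,t)$.
\end{Def}

There is exactly one such zero, because the function is continuous, strictly
decreasing, nonnegative at $\min_i x_i$ and nonpositive at $\max_i x_i$.

Let us describe the idea. Given i.i.d.\ random variables $\xi_1,\xi_2,\ldots$, let
$\mu_n$ be the zero of $G_n(t):=n^{-1}\sum_{i=1}^nD(\xi_i,t)$, and let $t_0$ be the
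zero of $t\mapsto\EE(D(\xi_1,t))$. Barczy and P\'ales examine the sign of $G_n$
along deterministic sequences tending to $t_0$, with the help of a general remainder
lemma \cite[Lemma A.4]{BarPal}. For the central limit theorem they compute the limit
of the distribution function at each point. For the law of the iterated logarithm
they start anew: they bound the upper limit from above, bound it from below along a
random subsequence, and reach the lower limit through a reflected deviation.

We let the sample choose the points instead. Put
\[
  Z_n:=\frac{G_n(t_0)}{\EE(-\partial_2D(\xi_1,t_0))},
\]
which is an arithmetic mean of centred i.i.d.\ random variables. The signs of $G_n$
at $t_0\pm2|Z_n|$ place $\mu_n$ between these two points, and the equation
$G_n(\mu_n)=0$ then gives
\[
  |\mu_n-t_0-Z_n|\leq2\vare_n|Z_n|
\]
with an explicit factor $\vare_n$ tending to zero. Since the error is relative,
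the same inequality serves on every scale and on both sides of $t_0$. Thus
$\mu_n-t_0$ inherits from $Z_n$ the central limit theorem and both halves of the law
of the iterated logarithm. Neither consistency nor a rate of convergence of $\mu_n$
has to be proved beforehand. Inequalities of this kind are known for smooth
estimating equations, see Kuchibhotla \cite{Kuc}; Remark \ref{Rem_comparison}
discusses this and the other precedents.

Section \ref{section_rv} fixes the probabilistic setting. Theorems \ref{Thm_SLLN},
\ref{Thm_CLT}, \ref{Thm_LIL} and \ref{Thm_LD} contain the four theorems of
\cite{BarPal} that bear the same numbers. The new argument is in Sections
\ref{section_CLT} and \ref{section_LIL}. The proofs in Sections \ref{section_SLLN}
and \ref{section_LD} are condensed versions of the known ones. Section
\ref{section_ex} has two examples. Apart from standard facts such as Slutsky's
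lemma, we quote only the four limit theorems for the arithmetic mean, which
corresponds to $D(x,t)=x-t$. They are stated in the appendix, where we also prove
one elementary lemma. No result of \cite{BarPal} is used.

\section{Deviation mean of a random variable}
\label{section_rv}

We follow the terminology of \cite[Section 2]{BarPal}. A deviation $D$ on $I$ is
\emph{Borel measurable in the first variable} if $D(\cdot,t)$ is a Borel function
for every $t\in I$.

\begin{Def}
For such a deviation and a random variable $\xi$ lying in $I$ almost surely, let
$I^D_\xi$ be the set of those $t\in I$ for which $D(\xi,t)$ is integrable. A point
$t_0\in I^D_\xi$ with $\EE(D(\xi,t_0))=0$, if there is one, is the $D$-deviation
mean $\mathbb{M}^D(\xi)$ of $\xi$. The interior point condition for $\xi$ and $D$
requires that this point exist and lie in the interior of $I^D_\xi$.
\end{Def}

Since $D(x,t)-D(x,t_0)$ has the sign of $t_0-t$ for every $x\in I$, we have
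\begin{equation}\label{sign_E}
  \sign\big(\EE(D(\xi,t))\big)=\sign(t_0-t),\qquad t\in I^D_\xi.
\end{equation}
In particular, $\mathbb{M}^D(\xi)$ is unique.

In all the theorems below the random variables $\xi_n$, $n\in\NN$, lie in $I$ almost
surely. After a change on a null set, we may suppose that they always do. We use
throughout the notation
\[
  \mu_n:=\mathscr{M}_n^D(\xi_1,\ldots,\xi_n),\qquad
  G_n(t):=\frac1n\sum_{i=1}^nD(\xi_i,t),\quad t\in I.
\]
As $G_n$ is strictly decreasing and $G_n(\mu_n)=0$,
\begin{equation}\label{sign_G}
  \sign(G_n(t))=\sign(\mu_n-t),\qquad t\in I.
\end{equation}
Hence $\{\mu_n<t\}=\{G_n(t)<0\}$ is an event for each $t\in I$, so $\mu_n$ is a
random variable. If $\partial_2D(x,t_0)$ exists for all $x\in I$, then it is a Borel
function of $x$, being a pointwise limit of difference quotients.

\section{Strong law of large numbers for deviation means}
\label{section_SLLN}

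The argument of this section goes back to Huber \cite[Lemma 3]{Hub}.

\begin{Thm}\label{Thm_SLLN}
Consider a deviation $D$ on a nondegenerate interval $I$ and pairwise independent,
identically distributed random variables $\xi_n$, $n\in\NN$, such that
\begin{enumerate}[(i)]
\item $D$ is Borel measurable in the first variable;
\item $\xi_1\in I$ almost surely, and the interior point condition holds for $\xi_1$
and $D$.
\end{enumerate}
Then $\mu_n\as\mathbb{M}^D(\xi_1)$.
\end{Thm}

\noindent{\bf Proof.}
Let $t_0:=\mathbb{M}^D(\xi_1)$, and let $k\in\NN$ be so large that
$t_0\pm1/k\in I^D_{\xi_1}$. By Theorem \ref{Thm_classical}(a) and \eqref{sign_E},
almost surely $G_n(t_0+1/k)<0<G_n(t_0-1/k)$ for all large $n$. By \eqref{sign_G},
these inequalities say that $|\mu_n-t_0|<1/k$. It remains to intersect these almost
sure events over $k$.
\proofend

\section{Central limit theorem for deviation means}
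\label{section_CLT}

In the next statement, the alternatives (a) and (b) are the cases $\alpha=0$ and
$\alpha>0$ of condition (iii) in \cite[Theorem 4.1]{BarPal}.

\begin{Thm}\label{Thm_CLT}
Consider a deviation $D$ on a nondegenerate interval $I$ and i.i.d.\ random
variables $\xi_n$, $n\in\NN$, such that
\begin{enumerate}[(i)]
\item $D$ is Borel measurable in the first variable;
\item $\xi_1\in I$ almost surely, and the interior point condition holds for $\xi_1$
and $D$; we put $t_0:=\mathbb{M}^D(\xi_1)$;
\item $\partial_2D(x,t_0)$ exists for every $x\in I$, and for some $r>0$ with
$(t_0-r,t_0+r)\subset I^D_{\xi_1}$, some Borel function $H:I\to\RR_+$ and some
function $h:(0,r)\to\RR_+$,
\begin{equation}\label{remainder}
  \big|D(x,t_0+s)-D(x,t_0)-s\,\partial_2D(x,t_0)\big|\leq|s|\,H(x)\,h(|s|)
\end{equation}
whenever $x\in I$ and $0<|s|<r$, where one of the following holds:
\begin{itemize}
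\item[(a)] $h(s)\to0$ as $s\downarrow0$, and $\EE(H(\xi_1))<\infty$;
\item[(b)] $h(s)=O(s^\alpha)$ as $s\downarrow0$ for some $\alpha>0$, and
$\EE(H(\xi_1)^q)<\infty$ for $q=\frac{2}{2+\alpha}$;
\end{itemize}
\item $\EE(D(\xi_1,t_0)^2)$ and $b:=\EE(-\partial_2D(\xi_1,t_0))$ are finite and
positive.
\end{enumerate}
Then
\[
  \sqrt n\,(\mu_n-t_0)\distr\cN(0,\sigma^2),
  \qquad\text{where}\qquad
  \sigma:=\frac{\sqrt{\EE(D(\xi_1,t_0)^2)}}{b}.
\]
\end{Thm}

Decreasing $r$ and enlarging $h$ preserve \eqref{remainder}. In case (b) we may
therefore take $h(s)=Ks^\alpha$ with a constant $K$. In case (a) we choose $r$ so
that $h$ is bounded on $(0,r)$, and replace $h(s)$ by
$\sup\{h(u):u\in(0,r),\ u\leq s\}$, where $\sup\emptyset:=0$. In either case $h$ is
now defined and nondecreasing on $\RR_+$, and $h(s)\to h(0)=0$ as $s\downarrow0$.
We introduce the arithmetic means
\[
  Z_n:=\frac1{n}\sum_{i=1}^n\frac{D(\xi_i,t_0)}{b},\quad
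  B_n:=-\frac1n\sum_{i=1}^n\partial_2D(\xi_i,t_0),\quad
  H_n:=\frac1n\sum_{i=1}^nH(\xi_i),
\]
and the error factor
\[
  \vare_n:=\frac{|B_n-b|+H_n\,h(2|Z_n|)}{b}.
\]
The following lemma concerns a single outcome. It uses neither independence nor
the moment condition on $H$.

\begin{Lem}\label{Lem_key}
If $2|Z_n|<r$ and $\vare_n\leq\frac12$, then
\begin{equation}\label{key}
  |\mu_n-t_0-Z_n|\leq2\vare_n|Z_n|.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Put $w:=2|Z_n|$. Averaging \eqref{remainder} over $x=\xi_1,\ldots,\xi_n$ gives
$|G_n(t_0+s)-bZ_n+sB_n|\leq wH_nh(w)$ for $|s|\leq w$, and hence
\begin{equation}\label{line}
  \big|b^{-1}G_n(t_0+s)-(Z_n-s)\big|\leq\vare_nw,\qquad|s|\leq w.
\end{equation}
Since $|Z_n|+\vare_nw\leq w$, the choices $s=\pm w$ show that
$G_n(t_0+w)\leq0\leq G_n(t_0-w)$. Thus $|\mu_n-t_0|\leq w$ by \eqref{sign_G}. We may
therefore take $s=\mu_n-t_0$ in \eqref{line}, and this is \eqref{key}, because
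$G_n(\mu_n)=0$.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_CLT}.}
The summands of $Z_n$ have mean $0$ and variance $\sigma^2$. By Theorem
\ref{Thm_classical}, we have $Z_n\as0$, $B_n\as b$ and
$\sqrt nZ_n\distr\cN(0,\sigma^2)$. In case (a), also $H_n\as\EE(H(\xi_1))<\infty$,
so $\vare_n\as0$. In case (b), write
\begin{equation}\label{product}
  H_n\,h(2|Z_n|)=2^\alpha K\,\bigg(n^{-1/q}\sum_{i=1}^nH(\xi_i)\bigg)
  \Big(n^{1/q-1}|Z_n|^\alpha\Big).
\end{equation}
The first bracket tends to $0$ almost surely by Lemma \ref{Lem_q}. The second equals
$|\sqrt nZ_n|^\alpha$, so it is bounded in probability. Hence $\vare_n\stoch0$ in
both cases. Consequently, \eqref{key} holds with probability tending to one, and it
gives $\sqrt n\,(\mu_n-t_0-Z_n)\stoch0$. Slutsky's lemma completes the proof.
\proofend

We close the section by relating the argument to earlier work.

\begin{Rem}\label{Rem_comparison}
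(i). The form of the assumptions is due to Barczy and P\'ales, and so is the idea
of normalizing $\sum_iH(\xi_i)$ by $n^{1/q}$ in \eqref{product}; see the proof of
\cite[Lemma A.4]{BarPal}. Their variant \cite[Remark 4.2]{BarPal}, with a finite sum
of products $H(x)h(|s|)$ in \eqref{remainder}, is covered as well: each product
contributes one term to $\vare_n$, and each term is treated as above.

(ii). The closest precedents of Lemma \ref{Lem_key} that we know of are the
deterministic inequalities of Kuchibhotla \cite[Theorems 2.1 and 2.2]{Kuc}, which
build on Yuan and Jennrich \cite{YuaJen} and on the Newton--Kantorovich theorem.
There a root is located, by a contraction argument, in a ball whose radius is a
multiple of the Newton step. This needs a bound on the derivative throughout the
ball, whereas (iii) provides a derivative at $t_0$ only. In Lemma \ref{Lem_key},
monotonicity takes the place of the contraction argument. The principle that
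localizing around an explicit approximation makes a consistency proof unnecessary
is emphasized by Hjort and Pollard \cite[Lemma 2]{HjoPol}.

(iii). Deducing limit theorems from an approximation by an arithmetic mean is a
standard strategy for M-estimators. For almost sure expansions and laws of the
iterated logarithm under other assumptions, see Carroll \cite{Carr}, Boos and
Serfling \cite{BooSer}, and He and Wang \cite{HeWan}.

(iv). The well-known short proofs of asymptotic normality for convex M-estimators
take expectations at points near $t_0$, and need regularity there. In our notation,
Huber \cite[Lemma 4]{Hub} and Ferger \cite[condition (A4)]{Fer} require
$D(\xi_1,t)$ to be square integrable for $t$ near $t_0$. Hjort and Pollard
\cite[Theorem 2.1]{HjoPol} require a quadratic expansion of
$t\mapsto\int_{t_0}^t\EE(D(\xi_1,u))\,\dd u$ at $t_0$. Both requirements can fail
under the assumptions of Theorem \ref{Thm_CLT}, as Example \ref{Ex_rough} shows.
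\proofend
\end{Rem}

\section{Law of the iterated logarithm for deviation means}
\label{section_LIL}

As in \cite[Theorem 5.1]{BarPal}, the exponent $q$ in case (b) is now taken
slightly larger. This makes $\vare_n$ tend to zero almost surely, and nothing else
changes.

\begin{Thm}\label{Thm_LIL}
Let the assumptions of Theorem \ref{Thm_CLT} hold, where in case (b) we require
$\EE(H(\xi_1)^q)<\infty$ for some $q\in\big(\frac2{2+\alpha},1\big)$. Put
$a_n:=\sqrt{2n^{-1}\ln(\ln(n))}$ for $n\geq3$. Then, almost surely,
\[
  \limsup_{n\to\infty}\frac{\mu_n-t_0}{a_n}=\sigma
  \qquad\text{and}\qquad
  \liminf_{n\to\infty}\frac{\mu_n-t_0}{a_n}=-\sigma.
\]
\end{Thm}

\noindent{\bf Proof.}
By Theorem \ref{Thm_classical}(c), almost surely $Z_n/a_n$ has upper limit $\sigma$
and lower limit $-\sigma$, and in particular $Z_n=O(a_n)$. In case (a) we have seen
that $\vare_n\as0$. The same holds in case (b), since both brackets in
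\eqref{product} now tend to $0$ almost surely: the first by Lemma \ref{Lem_q}, and
the second because $Z_n=O(a_n)$ and $1/q-1<\alpha/2$. Hence, almost surely,
\eqref{key} holds for all large $n$ and gives $(\mu_n-t_0)/a_n-Z_n/a_n\to0$. Both
assertions follow.
\proofend

\section{Large deviations for deviation means}
\label{section_LD}

Here the reduction to Cram\'er's theorem is that of \cite{BarPal}. The statement
in \cite[Theorem 6.1]{BarPal} assumes in addition that $\mathbb{M}^D(\xi_1)$ exists
and is less than $x$, and that $D(\xi_1,x)$ is nondegenerate with positive essential
supremum. With Cram\'er's theorem in the form quoted in the appendix, and with
$\ln(0):=-\infty$, these assumptions are not needed.

\begin{Thm}\label{Thm_LD}
Consider a deviation $D$ on a nondegenerate interval $I$, a point $x\in I$ and
i.i.d.\ random variables $\xi_n$, $n\in\NN$, such that
\begin{enumerate}[(i)]
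\item $D$ is Borel measurable in the first variable;
\item $\xi_1\in I$ almost surely;
\item $\varphi(c,x):=\EE(\ee^{cD(\xi_1,x)})$ is finite for every $c>0$.
\end{enumerate}
Then
\[
  \lim_{n\to\infty}\frac1n\ln\PP(\mu_n\geq x)
  =\sup_{n\in\NN}\frac1n\ln\PP(\mu_n\geq x)
  =\inf_{c>0}\ln\varphi(c,x).
\]
\end{Thm}

\noindent{\bf Proof.}
By \eqref{sign_G}, $\PP(\mu_n\geq x)=\PP\big(\sum_{i=1}^nD(\xi_i,x)\geq0\big)$.
Dominated convergence gives $\varphi(c,x)\to1$ as $c\downarrow0$, so Theorem
\ref{Thm_classical}(d) shows that the limit exists and equals the infimum. By
Markov's inequality, $\PP(\mu_n\geq x)\leq\varphi(c,x)^n$ for all $n\in\NN$ and
$c>0$, so the supremum lies between the limit and the infimum.
\proofend

\section{Examples for limit theorems}
\label{section_ex}

Our first example illustrates case (a); compare \cite[Example 7.1]{BarPal}.

\begin{Ex}[Bajraktarevi\'c means]
Take $D(x,t):=p(x)(f(x)-f(t))$, with $f:I\to\RR$ continuous and strictly increasing
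and $p:I\to(0,\infty)$ Borel. Let $\xi_1$ be $I$-valued and not almost surely
constant, with $p(\xi_1)$ and $p(\xi_1)f(\xi_1)$ square integrable. Suppose that
$f(t_0)=\EE(p(\xi_1)f(\xi_1))/\EE(p(\xi_1))$ at an interior point $t_0$ of $I$, and
that $f'(t_0)$ exists and is positive. Then case (a) holds with $H:=p$ and
\[
  h(s):=\max_{u=\pm s}\bigg|\frac{f(t_0+u)-f(t_0)}{u}-f'(t_0)\bigg|.
\]
Theorems \ref{Thm_CLT} and \ref{Thm_LIL} apply with
\[
  \sigma^2=\frac{\EE\big(p(\xi_1)^2(f(\xi_1)-f(t_0))^2\big)}
                {\big(f'(t_0)\EE(p(\xi_1))\big)^2}.
\]
\proofend
\end{Ex}

The second example belongs to case (b), and justifies part (iv) of Remark
\ref{Rem_comparison}.

\begin{Ex}\label{Ex_rough}
Let $\chi(u):=\sign(u)\min(\max(|u|-1,0),1)$, $u\in\RR$. This function is continuous
and nondecreasing, vanishes on $[-1,1]$, equals $\sign(u)$ for $|u|\geq2$, and
satisfies $|\chi(u)|\leq\min(1,|u|^3)$. We obtain a Borel measurable deviation on
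$\RR$ by setting $D(0,t):=-t$ and
\[
  D(x,t):=x-t-|x|^{-5/2}\chi(t/|x|),\qquad x\neq0.
\]
Let $\xi_1$ have the density $\frac32x^2$ on $(-1,1)$, so that
$\EE(|\xi_1|^{-\beta})<\infty$ exactly when $\beta<3$. Then $I^D_{\xi_1}=\RR$. Since
$D(x,0)=x$ and $\partial_2D(x,0)=-1$, we have $t_0=0$, $b=1$ and $\sigma^2=3/5$.
Inequality \eqref{remainder} holds with $h(s):=s^2$, $H(0):=0$ and
$H(x):=|x|^{-11/2}$ for $x\neq0$. Moreover, $\EE(H(\xi_1)^q)<\infty$ for every
$q\in(0,6/11)$. As $1/2<6/11$, Theorems \ref{Thm_CLT} and \ref{Thm_LIL} both apply
with $\alpha=2$.

On the other hand, for $t\neq0$ we have $|D(x,t)|\sim|x|^{-5/2}$ as $x\to0$, so
$\EE(D(\xi_1,t)^2)=\infty$. Further,
\[
  -\EE(D(\xi_1,t))\geq3\int_0^{t/2}x^{-1/2}\,\dd x=3\sqrt{2t},\qquad0<t<2.
\]
Thus $t\mapsto\EE(D(\xi_1,t))$ has no finite derivative at $0$, and its integral
over $[0,t]$ is not $O(t^2)$.
\proofend
\end{Ex}

\appendix

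\section{Appendix: Auxiliary results}

We first state the limit theorems for arithmetic means that were used above. Part
(a) is due to Etemadi \cite{Ete}, part (b) is the classical central limit theorem
(see, e.g., Kallenberg \cite{Kal}), part (c) is due to Hartman and Wintner
\cite{HarWin}, and part (d) is Cram\'er's theorem (see Cerf and Petit
\cite{CerPet}).

\begin{Thm}\label{Thm_classical}
Let $\eta_n$, $n\in\NN$, be identically distributed real random variables, pairwise
independent in (a) and independent in (b)--(d). Put $S_n:=\eta_1+\cdots+\eta_n$.
\begin{enumerate}[(a)]
\item If $\EE(|\eta_1|)<\infty$, then $S_n/n\as\EE(\eta_1)$.
\item If $\EE(\eta_1)=0$ and $\EE(\eta_1^2)=\sigma^2$ with $\sigma\in(0,\infty)$,
then $S_n/\sqrt n\distr\cN(0,\sigma^2)$.
\item Under the assumptions of (b), the sequence $S_n/\sqrt{2n\ln(\ln(n))}$ almost
surely has upper limit $\sigma$ and lower limit $-\sigma$.
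\item If $\EE(\ee^{c\eta_1})<\infty$ for all $c>0$, then $n^{-1}\ln\PP(S_n\geq0)$
converges in $[-\infty,0]$ to $\inf_{c\geq0}\ln\EE(\ee^{c\eta_1})$.
\end{enumerate}
\end{Thm}

The last lemma is the easy range of the Marcinkiewicz--Zygmund strong law; for
general concave moments, see Aaronson \cite[pages 65--66]{Aar}. It is a direct
consequence of part (a).

\begin{Lem}\label{Lem_q}
If $\eta_n$, $n\in\NN$, are i.i.d.\ and nonnegative, $q\in(0,1)$ and
$\EE(\eta_1^q)<\infty$, then $n^{-1/q}\sum_{i=1}^n\eta_i\as0$.
\end{Lem}

\noindent{\bf Proof.}
For $L\in\NN$ we have
$\sum_{i=1}^n\eta_i\leq nL+\sum_{i=1}^n\eta_i\bone_{\{\eta_i>L\}}$. Since
$u\mapsto u^q$ is increasing and subadditive on $\RR_+$,
\[
  \frac1n\bigg(\sum_{i=1}^n\eta_i\bigg)^q
  \leq L^qn^{q-1}+\frac1n\sum_{i=1}^n\eta_i^q\bone_{\{\eta_i>L\}}
  \as\EE\big(\eta_1^q\bone_{\{\eta_1>L\}}\big),
\]
and the limit tends to $0$ as $L\to\infty$.
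\proofend

\end{document}
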